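\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\F}{{\cal F}}
\newcommand{\G}{{\cal G}}
\newcommand{\RL}{{\mathbb R}}
\newcommand{\env}{\mathop{\rm env}}
\newcommand{\tr}{\mathop{\rm tr}}
\newcommand{\dist}{\mathop{\rm dist}}
\newcommand{\Ccol}{C_{\rm col}}
\newcommand{\pf}{\noindent{\sc Proof. }}
\newcommand{\qed}{\hfill$\Box$\par\medbreak}

\begin{document}

\title{Optimal error exponents in\\ interactive binary hypothesis testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Binary hypothesis testing is considered when each observation is held by a
different user, who may be queried repeatedly subject to a local constraint.
The main cases are local differential privacy, and the discrimination of
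quantum states by local operations and classical communication (LOCC).
Adaptivity is known not to improve the error exponents if each user is
queried only once. Here the optimal Hoeffding and Chernoff exponents are
determined for every fixed number of rounds and for unlimited interaction.
They are obtained from the two hypotheses by alternately taking geometric
means and convex envelopes, on the state space of a single user.
Interaction is shown to increase the Chernoff exponent in general, by a
factor which can be arbitrarily close to two, but no larger. Strict gains
occur for private testing on a three-letter alphabet and for noisy qubits.
For qubits, no fixed number of rounds is always optimal, and the LOCC
exponent can lie strictly between the one-way and the collective exponents.
This answers two questions of Calsamiglia, de Vicente, Mu\~noz-Tapia and
Bagan.
\end{abstract}

\section{Introduction}

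\subsection{Binary hypothesis testing with local access}

Suppose each of $n$ users holds one observation, and the observations are
independent with common distribution either $P$ or $Q$. The users exchange
public messages, and a decision is based on the transcript. The messages are
subject to a constraint. Under {\em local privacy}, changing one observation
may change the probability of a transcript by a factor of at most
$e^\varepsilon$. In the {\em quantum} problem, the observations are copies
of one of two states $\rho,\sigma$, and each user can only measure their own
copy; such protocols are called LOCC.

A protocol proceeds in {\em rounds}. In each round every user may send a
message, by a rule that depends on all earlier rounds. It is a
{\em one-pass} protocol if no user speaks twice. One-pass protocols are also
known as sequentially interactive, or as one-way LOCC.

Let $e_1$ be the probability of deciding $P$ when $Q$ is true, and $e_2$ the
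probability of the opposite error. Write $E^{(r)}_{1,n}(\delta)$ for the
infimum of $e_1$ over protocols with at most $r$ rounds and
$e_2\leq e^{-n\delta}$. The value $r=\infty$ means that there is no bound on
the number of rounds, which may then grow arbitrarily fast with $n$. We seek
the {\em Hoeffding exponent},
$$D_r(\delta):=-\lim_{n\to\infty}\frac1n\log E^{(r)}_{1,n}(\delta),$$
and the {\em Chernoff exponent} $C_r$, which is the exponential decay rate of
the infimum of $e_1+e_2$. Logarithms are natural.

\subsection{Background}

With direct access to the observations, the exponents were found by
Chernoff~\cite{chernoff} and Hoeffding~\cite{hoeffding}. In terms of
$Z(\alpha)=\sum_aP(a)^\alpha Q(a)^{1-\alpha}$ they are,
\begin{equation}
D(\delta)=\sup_{0\leq\alpha<1}\frac{-\log Z(\alpha)-\alpha\delta}{1-\alpha},
\qquad
C=-\inf_{0\leq\alpha\leq1}\log Z(\alpha).
\label{eq:classical}
\end{equation}
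Lungu and Kontoyiannis~\cite{LK} give finite-$n$ bounds that determine the
optimal error probability up to a constant factor. Their arguments are
organised around the order $\alpha^*$ that achieves $D(\delta)$, which varies
with the asymmetry between the two error requirements. This dependence is
our starting point. Halfway through a protocol, the evidence already
collected makes the remaining problem asymmetric by a random amount. The
relevant order is then random, and the protocol can react to it.

Under local constraints, the one-round exponents are given
by~(\ref{eq:classical}) with $Z(\alpha)$ replaced by its minimum
$Z_1(\alpha)$ over all admissible single messages; compare~\cite{tsitsiklis}.
Hayashi~\cite[Theorem~2 and Corollary~2]{hayashi} proved the following, under
conditions that hold whenever the log-likelihood ratios are uniformly
bounded:
\begin{equation}
\mbox{\em the optimal exponents of one-pass protocols are $D_1(\delta)$ and
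$C_1$.}
\label{eq:hayashi}
\end{equation}
A finite-sample counterpart, valid up to constant factors in the sample size,
is given in~\cite{KPJ}. For locally private testing with bounded
$\varepsilon$, Joseph, Mao, Neel and Roth~\cite{JMNR} showed that even
unlimited interaction saves at most a constant factor in the sample size.
Bounds of this precision do not determine the exponent.

In the quantum problem, a joint measurement of all copies achieves the
collective exponent
$\Ccol=-\log\min_{\alpha\in[0,1]}\tr\rho^\alpha\sigma^{1-\alpha}$, and this
is optimal~\cite{audenaert,NS}. For pure states, one-pass protocols do
equally well~\cite{acin}. For mixed qubit states, Calsamiglia, de Vicente,
Mu\~noz-Tapia and Bagan~\cite{CVMB} asked whether general LOCC protocols
improve on one-pass protocols, and whether they attain the collective bound;
see also~\cite{higgins}. On numerical evidence they suggested that
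$C_\infty<\Ccol$, and they considered it plausible that $C_\infty=C_1$.

\subsection{Error exponents under interaction}

We show in Section~\ref{s:main} that, for every $1\leq r\leq\infty$, the
exponents $D_r(\delta)$ and $C_r$ are given by~(\ref{eq:classical}) with $Z$
replaced by a function $Z_r$. To compute $Z_r$, one starts from the two
likelihoods of a single user, and $r$ times takes a weighted geometric mean
followed by a convex envelope. The main step is the converse for unlimited
interaction. It also shows that,
$$0\leq C_\infty-C_r\leq c\,r^{-1/(d+7)},$$
where $d$ is the dimension of the state space of one user.

In Section~\ref{s:gain} we show that these exponents differ from the one-pass
exponents:
\begin{itemize}
\item Always $C_\infty<2C_1$, and for general convex constraints the factor
$2$ is best possible, even with two rounds (Theorem~\ref{thm:two}).
\item For {\em every} pair $P,Q$ with full support on three letters and three
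distinct likelihood ratios, there is an interval of privacy levels on which
$C_2>C_1$ (Theorem~\ref{thm:privacy}).
\item For {\em every} pair of distinct nonorthogonal pure qubit states,
subjected to sufficiently weak depolarising noise,
$C_1<C_2\leq C_\infty<\Ccol$ (Theorem~\ref{thm:qubit}). For these states the
first suggestion of~\cite{CVMB} is true and the second is false.
\item For every $r$ there are qubit states with $C_1<C_2<\cdots<C_r$
(Theorem~\ref{thm:hierarchy} and Table~\ref{table}).
\end{itemize}

\begin{table}[ht!]
\centering
\begin{tabular}{|c||c|c|c|c|c|}
\hline
Protocol & one pass & two rounds & $r$ rounds & all LOCC & collective\\
\hline
$\kappa$ & $1$ & $3/4$ & $(r+1)/(2r)$ & $1/2$ & $0$\\
\hline
\end{tabular}
\caption{For qubit states with squared overlap $e^{-\phi}$ and noise level
$e^{-L}$, where $\log L\ll\phi\ll L$, the Chernoff exponent equals
$\phi-(\kappa+o(1))\phi^2/L$.}
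\label{table}
\end{table}

For a simple example, let each user hold a bit and a qubit. The bit points to
the wrong hypothesis with probability $1/(1+e^\phi)$, and the qubit is in one
of two pure states with squared overlap $e^{-\phi}$. In one round the
exponent is $\phi$, as if the bits were absent. With two rounds, we can read
all the bits, make a tentative decision by majority, and then project each
qubit onto the state that this decision predicts. The decision is reversed if
any projection fails. An error requires both a wrong majority and $n$
misleading projections, so the exponent is $\phi+\log\cosh(\phi/2)$, which is
about $3\phi/2$ for large $\phi$. This gain survives a small amount of noise;
details are in the Appendix.

Our results concern finite-dimensional models with bounded likelihood ratios,
and they are of first order. We do not determine the analogue of the $\log n$
term in~\cite{LK}.

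Finally, we mention some related work. Interaction is known to improve error
exponents in a different setting, where two parties each hold one part of
every observation~\cite{XK,HO}. Feedback architectures with quantised
messages are studied in~\cite{tay}. The use of alternating envelopes and of
separately convex functions to describe long conversations goes back to
Aumann and Hart~\cite{AH} and, in source coding, to Ma and Ishwar~\cite{MI}.
The stability estimate in our converse adapts the analysis of the regularised
leader in online learning~\cite{SS}.

\section{Preliminaries}
\label{s:prelim}

Let $K\subset\RL^{d+1}$ be a closed convex cone and $u$ an interior point of
$K$. The nonzero elements of $K$ are called {\em effects}. The hypotheses are
two distinct linear functionals $p,q$, strictly positive on all effects, with
$p(u)=q(u)=1$. The set $B=\{m\in K:p(m)=1\}$ is compact and convex, and we
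fix $L<\infty$ such that $|\log(p/q)|\leq L$ on all effects.

A {\em split} of an effect $m$ is a finite decomposition $m=\sum_zm_z$ into
effects. A {\em protocol} is a finite rooted tree whose nodes are labelled by
$n$-tuples of effects, with $(u,\ldots,u)$ at the root. At an internal node
$(m_1,\ldots,m_n)$, a possibly trivial split $m_i=\sum_zm_{i,z}$ is chosen
for each $i$, and the children are all the tuples
$(m_{1,z_1},\ldots,m_{n,z_n})$. The depth of the tree is the number of
rounds. A node is reached with probability $\prod_ip(m_i)$ under the first
hypothesis and $\prod_iq(m_i)$ under the second, and each leaf carries a
decision. Randomisation corresponds to splits into multiples of $m$.

For local privacy, let $P,Q$ have full support on a finite set $A$, and take,
$$K=\{m:A\to[0,\infty)\;:\;\max m\leq e^\varepsilon\min m\},\quad u\equiv1,
\quad p(m)=\sum_aP(a)m(a),$$
and similarly for $q$. Given observations $a_1,\ldots,a_n$, the probability
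of any partial transcript factorises as $\prod_im_i(a_i)$, and privacy means
exactly that each $m_i\in K$. A split is carried out by sending $z$ with
probability $m_z(a)/m(a)$.

For LOCC, let $\rho,\sigma$ be density matrices of full rank, let $K$ be the
cone of positive semidefinite matrices, and take $u=I$, $p(m)=\tr\rho m$ and
$q(m)=\tr\sigma m$. Here $m_i$ is the measurement operator accumulated by
user $i$. Every local measurement splits it, and every split is carried out
by the Kraus operators $m_z^{1/2}m^{-1/2}$ on the support of $m$.

For $\theta\in\RL$, let $R_{n,r}(\theta)$ be the infimum of
$e_1+e^{n\theta}e_2$ over protocols with at most $r$ rounds. Choosing the
best decision at each leaf,
\begin{equation}
R_{n,r}(\theta)=\inf\sum_{\rm leaves}
\min\Big\{\prod_ie^\theta p(m_i),\;\prod_iq(m_i)\Big\}.
\label{eq:risk}
\end{equation}
The three results of this section are proved in the Appendix.

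\begin{proposition}[One-shot converse]
\label{prop:oneshot}
Suppose $U:B^n\to[0,\infty)$ is convex in each variable separately, and
$U(x_1,\ldots,x_n)\leq\min\{\prod_ie^\theta p(x_i),\prod_iq(x_i)\}$. Then
$R_{n,\infty}(\theta)\geq U(u,\ldots,u)$.
\end{proposition}

All functions of one effect considered below are homogeneous of degree one.
Such a function is convex on $K$ iff it is subadditive, iff it is convex on
$B$. The {\em envelope} of $g>0$,
$$(\env g)(m):=\inf\Big\{\sum_zg(m_z)\;:\;m=\sum_zm_z\mbox{ is a split}\Big\},$$
is its largest convex minorant.

We now define families $\F_r,\G_r$ of functions, each labelled with an
{\em order} in $[0,1]$:
\begin{itemize}
\item $\F_0$ consists of $p$, with order $1$, and $q$, with order $0$.
\item $\G_r$ consists of all finite geometric means $\prod_kf_k^{\nu_k}$,
where $f_k\in\F_r$ and $\nu$ is a probability vector. If $f_k$ has order
$\alpha_k$, the mean has order $\sum_k\nu_k\alpha_k$.
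\item $\F_{r+1}$ consists of the functions $\env g$ for $g\in\G_r$, with the
same order as $g$.
\end{itemize}
Let $\F_\infty$ and $\G_\infty$ be the unions over $r$, and define,
\begin{equation}
Z_r(\alpha):=\inf\{f(u)\;:\;f\in\F_r\mbox{ has order }\alpha\},
\qquad 1\leq r\leq\infty.
\label{eq:Zr}
\end{equation}
In particular, $\F_1$ consists of the functions,
$$k_\alpha:=\env(p^\alpha q^{1-\alpha}),\qquad\alpha\in[0,1],$$
and $Z_1(\alpha)=k_\alpha(u)$.

Multiplying each function of order $\alpha$ by $e^{\alpha\theta}$ gives
families $\F_r^\theta,\G_r^\theta$, which are generated by the same two
operations from $e^\theta p$ and $q$. Let,
$$\Lambda_r(\theta):=\inf_{f\in\F_r^\theta}\log f(u)
=\inf_{\alpha\in[0,1]}[\alpha\theta+\log Z_r(\alpha)],$$
and write $b=L+|\theta|$ and $\dist(f,g)=\sup_B|\log f-\log g|$.

\begin{lemma}[Properties of the families]
\label{lem:families}
\begin{itemize}
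\item[$(i)$] $\F_r\subset\G_r$, and both families increase with $r$.
\item[$(ii)$] Every $g\in\G_\infty$ of order $\alpha$ satisfies,
\begin{equation}
\max\{e^{-(1-\alpha)L}p,\;e^{-\alpha L}q\}\leq g\leq p^\alpha q^{1-\alpha}.
\label{eq:floor}
\end{equation}
In particular, $|\log g|\leq b$ on $B$ for all $g\in\G_\infty^\theta$.
\item[$(iii)$] $\dist(\env f,\env g)\leq\dist(f,g)$. For finite $r$, the
family $\F_r^\theta$ is totally bounded in this metric.
\end{itemize}
\end{lemma}

The next lemma is a version of the Chernoff converse for several measures;
compare~\cite{MNW}.

\begin{lemma}
\label{lem:several}
Let $f_1,\ldots,f_N\in\F_r^\theta$, and let $m_i=\sum_zm_{i,z}$ be splits,
$1\leq i\leq n$. Then there is an $f\in\F^\theta_{r+1}$ such that,
$$\sum_{z_1,\ldots,z_n}\min_k\prod_if_k(m_{i,z_i})
\geq e^{-2bN\sqrt n}\prod_if(m_i).$$
\end{lemma}

\section{Optimal error exponents}
\label{s:main}

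We first determine the decay rate of $R_{n,r}(\theta)$, and then deduce the
exponents.

\begin{theorem}[Achievability]
\label{thm:ach}
For all $n\geq1$, $1\leq r\leq\infty$ and $\theta\in\RL$, we have
$\log R_{n,r}(\theta)\leq n\Lambda_r(\theta)$.
\end{theorem}

\pf
Let $V_r(m_1,\ldots,m_n)$ be the infimum in~(\ref{eq:risk}) when the root is
labelled $(m_1,\ldots,m_n)$. Then,
\begin{equation}
V_{r+1}(m_1,\ldots,m_n)=\inf_{\rm splits}\sum_{z_1,\ldots,z_n}
V_r(m_{1,z_1},\ldots,m_{n,z_n}).
\label{eq:DP}
\end{equation}
We claim that $V_r(m_1,\ldots,m_n)\leq\prod_if(m_i)$ for every
$f\in\F_r^\theta$. For $r=0$ this is the definition of $V_0$. If it holds for
$r$, then it also holds for every $g\in\G_r^\theta$, because a minimum is at
most a geometric mean. Substituting into~(\ref{eq:DP}), the sum factorises,
and optimising each split gives $V_{r+1}\leq\prod_i(\env g)(m_i)$. This
proves the claim and the theorem for finite $r$. The case $r=\infty$ follows
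on taking the infimum over $r$.
\qed

\begin{theorem}[Converse for finitely many rounds]
\label{thm:convr}
For $1\leq r<\infty$ and $\theta\in\RL$, we have
$\log R_{n,r}(\theta)\geq n\Lambda_r(\theta)-o(n)$.
\end{theorem}

\pf
We show by induction that, uniformly in $m_1,\ldots,m_n$,
$$V_r(m_1,\ldots,m_n)\geq e^{-o(n)}\inf_{f\in\F_r^\theta}\prod_if(m_i).$$
For $r=0$ this is immediate. Suppose it holds for $r$, fix $\eta>0$, and let
$f_1,\ldots,f_N$ be an $\eta$-net of $\F_r^\theta$. Then
$V_r\geq e^{-\eta n-o(n)}\min_k\prod_if_k(m_i)$. By~(\ref{eq:DP}) and
Lemma~\ref{lem:several},
$$V_{r+1}(m_1,\ldots,m_n)\geq e^{-\eta n-2bN\sqrt n-o(n)}
\inf_{f\in\F_{r+1}^\theta}\prod_if(m_i),$$
and $\eta$ was arbitrary.
\qed

This argument incurs a loss in every round, so it gives nothing when the
number of rounds is unrestricted. For that case we construct a function which
does not decrease under any split, however small.

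\begin{theorem}[Converse for unlimited interaction]
\label{thm:conv}
There is a constant $c$, depending only on $K,u,p,q$ and $\theta$, such that
for every finite $r\geq1$,
$$\liminf_{n\to\infty}\frac1n\log R_{n,\infty}(\theta)
\geq\Lambda_r(\theta)-c\,r^{-1/(d+7)}.$$
\end{theorem}

\pf
Identify $B$ affinely with a convex body in the unit ball of $\RL^d$, with
$u$ at the origin. Write $\G=\G_\infty^\theta$ and
$\varrho(f,g)=\|\log f-\log g\|_{L^2(B)}$. Fix $\eta\in(0,1)$. The constants
$c_1,c_2,c_3$ below depend only on $K,u,p,q$ and $\theta$, while $c_\eta$ may
also depend on $\eta$.

\smallskip\noindent{\em Step 1: Smoothing.}
Let $\chi$ be a smooth probability density with mean zero, supported in the
interior of $B$. For $g\in\G$ and $x\in B$, let,
$$\tilde g(x):=\int g\big((1-\eta)x+\eta y\big)\chi(y)\,dy+\eta|x|^2
=\int_Bg(y)\,\eta^{-d}\chi\Big(\frac{y-(1-\eta)x}{\eta}\Big)dy+\eta|x|^2.$$
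Then $e^{-b}\leq\tilde g\leq e^b+1$. If $g$ is convex, then
$\nabla^2\tilde g\geq2\eta I$ and $\tilde g(u)\geq g(u)$. Differentiating the
kernel, and using the Cauchy-Schwarz inequality together with
$|f-g|\leq e^b|\log f-\log g|$,
\begin{equation}
\sup_B\|\nabla^j\tilde f-\nabla^j\tilde g\|\leq c_1\eta^{-2-d/2}\varrho(f,g),
\qquad j=0,1,2.
\label{eq:smooth}
\end{equation}
The gradients $\nabla\tilde g$ are bounded uniformly in $g$.
Hence~(\ref{eq:smooth}) gives
$|\nabla\log\tilde f-\nabla\log\tilde g|\leq c_\eta\varrho(f,g)$, and so,
\begin{equation}
\Big|\log\frac{\tilde f(x')}{\tilde f(x)}
-\log\frac{\tilde g(x')}{\tilde g(x)}\Big|
\leq c_\eta|x'-x|\,\varrho(f,g),\qquad x,x'\in B.
\label{eq:sensitive}
\end{equation}

\smallskip\noindent{\em Step 2: A regularised minimum.}
For $g\in\G$ define $\pi(g):=\sum_{j\geq0}\dist(g,\G_j^\theta)$, a sum with
finitely many nonzero terms. Each $\G_j^\theta$ is closed under geometric
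means, and Lemma~\ref{lem:families} gives
$\dist(\env g,\G_{j+1}^\theta)\leq\dist(g,\G_j^\theta)$. Therefore,
\begin{equation}
\pi(\sqrt{fg})\leq\frac{\pi(f)+\pi(g)}{2},\qquad
\pi(\env g)\leq\pi(g)+2b,\qquad
\pi(g)\geq r\dist(g,\G^\theta_{r-1}).
\label{eq:penalty}
\end{equation}
Put $M=\eta n$ and $\tau=\eta^{d+6}/(3bc_1^2)$. For
${\bf x}=(x_1,\ldots,x_n)\in B^n$, let,
$$J(g;{\bf x}):=\sum_{i=1}^n\log\tilde g(x_i)+M\int_B(b+\log g)^2\,dy
+M\tau\pi(g),
\qquad \Phi({\bf x}):=\inf_{g\in\G}J(g;{\bf x}).$$

Fix ${\bf x}$ and $0<\zeta\leq bM\tau$, and choose $f\in\G$ with
$J(f;{\bf x})\leq\Phi({\bf x})+\zeta$. We need two properties of $f$.

First, $f$ is nearly convex. Indeed, $\env f\in\G$ and
$e^{-b}\leq\env f\leq f$. Replacing $f$ by $\env f$ does not increase the
first term of $J$. It decreases the second by at least
$M\varrho(f,\env f)^2$, since $s^2-t^2\geq(s-t)^2$ for $s\geq t\geq0$. It
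increases the third by at most $2bM\tau$. So
$\varrho(f,\env f)^2\leq3b\tau$, and by~(\ref{eq:smooth}) and the choice of
$\tau$,
\begin{equation}
\nabla^2\tilde f\geq\eta I\quad\mbox{on }B.
\label{eq:strict}
\end{equation}

Second, $f$ is stable. Let $g\in\G$ and $h=\sqrt{fg}\in\G$. The
Cauchy-Schwarz inequality gives $\tilde h^2\leq\tilde f\tilde g$. With the
parallelogram identity and~(\ref{eq:penalty}), this yields,
$$\Phi({\bf x})\leq J(h;{\bf x})
\leq\frac{J(f;{\bf x})+J(g;{\bf x})}{2}-\frac M4\varrho(f,g)^2,$$
so that $J(g;{\bf x})\geq\Phi({\bf x})-\zeta+\frac M2\varrho(f,g)^2$. Now let
${\bf x}'$ be obtained from ${\bf x}$ by changing one coordinate from $x$ to
$x'$. By~(\ref{eq:sensitive}),
$$J(g;{\bf x}')\geq\Phi({\bf x})-\zeta+\log\frac{\tilde f(x')}{\tilde f(x)}
+\frac M2\varrho(f,g)^2-c_\eta|x'-x|\,\varrho(f,g).$$
Minimising the quadratic in $\varrho(f,g)$,
\begin{equation}
\Phi({\bf x}')\geq\Phi({\bf x})-\zeta+\log\frac{\tilde f(x')}{\tilde f(x)}
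-\frac{c_\eta^2}{2M}|x'-x|^2.
\label{eq:stable}
\end{equation}

\smallskip\noindent{\em Step 3: Separate convexity.}
Suppose a coordinate $x$ of ${\bf x}$ is a convex combination
$\sum_zt_zx^{(z)}$. Let ${\bf x}^{(z)}$ be ${\bf x}$ with this coordinate
changed to $x^{(z)}$, and let $v=\sum_zt_z|x^{(z)}-x|^2$.
Using~(\ref{eq:stable}), the bound $e^{-s}\geq1-s$, and
then~(\ref{eq:strict}),
\begin{align*}
\sum_zt_ze^{\Phi({\bf x}^{(z)})}
&\geq\frac{e^{\Phi({\bf x})-\zeta}}{\tilde f(x)}
\sum_zt_z\tilde f(x^{(z)})\Big(1-\frac{c_\eta^2}{2M}|x^{(z)}-x|^2\Big)\\
&\geq\frac{e^{\Phi({\bf x})-\zeta}}{\tilde f(x)}
\Big[\tilde f(x)+\frac v2\Big(\eta-\frac{c_\eta^2(e^b+1)}{M}\Big)\Big].
\end{align*}
For $n\geq c_\eta^2(e^b+1)/\eta^2$ this is at least
$e^{\Phi({\bf x})-\zeta}$. Letting $\zeta\downarrow0$ shows that $e^\Phi$ is
convex in each variable separately, for all such $n$.

\smallskip\noindent{\em Step 4: The leaves and the root.}
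If $g$ is $e^\theta p$ or $q$, then $\pi(g)=0$, and since $g$ is affine on
$B$,
$$\tilde g(x)=(1-\eta)g(x)+\eta g(u)+\eta|x|^2\leq(1+c_2\eta)g(x).$$
The second term of $J$ is at most $4b^2\,{\rm vol}(B)\,\eta n$. Hence
$U=e^{\Phi-c_3\eta n}$ satisfies the conditions of
Proposition~\ref{prop:oneshot}, and,
$$\log R_{n,\infty}(\theta)\geq\Phi(u,\ldots,u)-c_3\eta n.$$
For any $g\in\G$, Lemma~\ref{lem:families}~$(iii)$ and~(\ref{eq:penalty})
give,
$$\log\tilde g(u)\geq\log(\env g)(u)
\geq\Lambda_r(\theta)-\dist(g,\G_{r-1}^\theta)
\geq\Lambda_r(\theta)-\pi(g)/r.$$
Finally choose $\eta=(3bc_1^2/r)^{1/(d+7)}$, so that $M\tau=n/r$. Then
$\Phi(u,\ldots,u)\geq n\Lambda_r(\theta)$, and the result follows. The
finitely many $r$ for which this $\eta$ is not below $1$ are covered by
enlarging $c$, since $R_{n,\infty}(\theta)\geq e^{-nb}$ and
$\Lambda_r(\theta)\leq0$.
\qed

\begin{theorem}[Error exponents]
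\label{thm:main}
For every $1\leq r\leq\infty$ and $\delta>0$, the exponents exist and equal,
$$D_r(\delta)=\sup_{0\leq\alpha<1}
\frac{-\log Z_r(\alpha)-\alpha\delta}{1-\alpha},
\qquad C_r=-\inf_{0\leq\alpha\leq1}\log Z_r(\alpha),$$
with $Z_r$ as in~{\em (\ref{eq:Zr})}. Moreover,
$E^{(r)}_{1,n}(\delta)\leq e^{-nD_r(\delta)}$ for all $n\geq1$, and
$0\leq C_\infty-C_r\leq c\,r^{-1/(d+7)}$.
\end{theorem}

\pf
By Theorems~\ref{thm:ach}--\ref{thm:conv},
$\frac1n\log R_{n,r}(\theta)\to\Lambda_r(\theta)$ for all $r\leq\infty$, and
$\Lambda_\infty\geq\Lambda_r-c\,r^{-1/(d+7)}$. Taking $\theta=0$ gives the
statements about $C_r$.

Let $D$ denote the supremum in the theorem. It is finite and nonnegative,
because $e^{-(1-\alpha)L}\leq Z_r(\alpha)\leq1$ by~(\ref{eq:floor}). If
$D'<D$ and $\theta=\delta-D'$, then $\Lambda_r(\theta)<-D'$. So by
Theorem~\ref{thm:ach}, for every $n$ some protocol has
$e^{nD'}e_1+e^{n\delta}e_2\leq1$. This proves
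$E^{(r)}_{1,n}(\delta)\leq e^{-nD}$.

If instead $D'>D$ and $\theta=\delta-D'$, then,
$$\Lambda_r(\theta)+D'
=\inf_\alpha[\log Z_r(\alpha)+\alpha\delta+(1-\alpha)D']>0,$$
since the expression in brackets is at least
$\max\{(1-\alpha)(D'-D),\,\alpha\delta-(1-\alpha)L\}$. Hence
$e^{nD'}e_1+e^{n\delta}e_2\geq2$ for all protocols with at most $r$ rounds
once $n$ is large, and then $E^{(r)}_{1,n}(\delta)\geq e^{-nD'}$.
\qed

\section{The gain from interaction}
\label{s:gain}

If $\alpha\mapsto\log k_\alpha(m)$ is convex for every effect $m$, then by
induction every member of $\G_\infty$ of order $\alpha$ is at least
$k_\alpha$, and interaction does not help. This is the case with direct
access to the observations. The next result shows that a failure of convexity
at an intermediate stage of an optimal message is enough for a gain.

\begin{proposition}[Criterion for a gain]
\label{prop:gain}
Let $\alpha\in(0,1)$, and suppose the split $u=\sum_zm_z$ achieves
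$Z_1(\alpha)$. Let $m=\sum_z\xi_zm_z\neq0$ with $\xi_z\in[0,1]$, and
$\psi(a)=\log\sum_z\xi_zp(m_z)^aq(m_z)^{1-a}$. If for some $\beta\in[0,1]$,
\begin{equation}
\log k_\beta(m)<\psi(\alpha)+(\beta-\alpha)\psi'(\alpha),
\label{eq:criterion}
\end{equation}
then $Z_2(\alpha)<Z_1(\alpha)$.
\end{proposition}

\pf
For small $\nu>0$ define $a$ by $(1-\nu)a+\nu\beta=\alpha$. Then
$g=k_a^{1-\nu}k_\beta^\nu\in\G_1$ has order $\alpha$. Since
$\log k_a(m)\leq\psi(a)$,
$$\log g(m)\leq\psi(\alpha)
+\nu\big[\log k_\beta(m)-\psi(\alpha)-(\beta-\alpha)\psi'(\alpha)\big]
+O(\nu^2),$$
which is less than $\psi(\alpha)$ for small $\nu$. Split $u$ into $m$ and the
nonzero terms $(1-\xi_z)m_z$, and bound $g$ on the latter by
$p^\alpha q^{1-\alpha}$. This gives $(\env g)(u)<Z_1(\alpha)$.
\qed

In the opposite direction, the number of rounds limits the gain as follows.

\begin{proposition}[Explicit converse]
\label{prop:explicit}
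Let $h$ be convex and homogeneous on $K$, with $0\leq h\leq\sqrt{pq}$ and
$h(u)>0$. Suppose $L+|\log(p/q)|\leq\Delta$ wherever $h>0$. Then
$C_r\leq H_r(-2\log h(u))$, where,
$$H_r(t):=\Delta\Big[1-\Big(1+\frac{t}{r\Delta}\Big)^{-r}\Big],
\qquad H_\infty(t):=\Delta(1-e^{-t/\Delta}).$$
\end{proposition}

\pf
Where $h>0$, let $t=\log(pq/h^2)\geq0$. With $H_0=0$, we claim that every
$g\in\G_r$ of order $\alpha$ satisfies,
$$g\geq p^\alpha q^{1-\alpha}e^{-H_r(t)}\qquad\mbox{wherever }h>0.$$
This holds for $r=0$ and is preserved by geometric means. So assume it for
$g\in\G_r$, and consider $f=\env g$ at an effect $m$ with $h(m)>0$.

Write $f(m)=p(m)^\alpha q(m)^{1-\alpha}e^{-s}$. By~(\ref{eq:floor}),
$0\leq s\leq\min\{\alpha,1-\alpha\}\Delta$. Hence
$\gamma:=1-s/\Delta\geq\max\{\alpha,1-\alpha\}$, and the function,
$$N:=\frac{h^{2\gamma}}{p^{\gamma-\alpha}q^{\gamma-(1-\alpha)}},$$
is subadditive by H\"older's inequality. It equals
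$p^\alpha q^{1-\alpha}e^{-\gamma t}$ where $h>0$. By the arithmetic-geometric
mean inequality, $y^{-r}+r\gamma y\geq(r+1)\gamma^{r/(r+1)}$ for $y>0$, and
therefore,
$$\sup_{t\geq0}\,[H_r(t)-\gamma t]\leq
\omega:=\Delta\big[1+r\gamma-(r+1)\gamma^{r/(r+1)}\big].$$
This is also true for $r=0$, with $\omega=0$. Thus $g\geq e^{-\omega}N$ on
all effects, and so $f\geq e^{-\omega}N$. At $m$ this reads
$\Delta(1-\gamma)\leq\gamma t+\omega$, which rearranges to,
$$\gamma^{-1/(r+1)}\leq1+\frac{t}{(r+1)\Delta}.$$
Equivalently $s\leq H_{r+1}(t)$, and the claim follows. Evaluate it at $u$,
and note that $H_r\leq H_\infty$.
\qed

\begin{theorem}[The largest possible gain]
\label{thm:two}
We always have $C_\infty<2C_1$. The supremum of $C_2/C_1$ over all
$(K,u,p,q)$ equals $2$.
\end{theorem}

\pf
Proposition~\ref{prop:explicit} with $h=k_{1/2}$ and $\Delta=2L$ gives
$C_\infty<-2\log Z_1(1/2)\leq2C_1$.

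For the second statement, let $N$ be even and $0<s<1$. Let $K$ be the cone of
vectors $(x,y,w_1,\ldots,w_{N-1})$ with,
$$0\leq e^{-L}x\leq y\leq e^Lx,\qquad 0\leq w_j\leq x^{j/N}y^{1-j/N},$$
and let $p=x$ and $q=y$. Let $v_j$ be the vector with $x=y=1$, $w_j=s$ and
all other coordinates zero, and let $u$ be the average of
$v_1,\ldots,v_{N-1}$.

Every split of $u$ has $\sum_zp(m_z)^{j/N}q(m_z)^{1-j/N}\geq s/N$. Given
$\alpha\geq1/2$, choose $N/2\leq j<N$ with $j\leq\alpha N\leq j+1$. By
Jensen's inequality,
$Z_1(\alpha)\geq(s/N)^{\alpha N/j}\geq(s/N)^{1+2/N}$. The case
$\alpha\leq1/2$ is symmetric, so $C_1\leq(1+2/N)\log(N/s)$.

Now fix $\beta\in(1/2,1)$ and write $a=j/N$. We can decompose $v_j$ into the
vector with $(x,y,w_j)=(s^{1/a},1,s)$ and a vector in which only $x$ is
nonzero. Mixing each of the two with an arbitrarily small proportion of
$v_j/2$ gives a split in $K$, once $L$ is large. So as $L\to\infty$,
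$k_\beta(v_j)\leq s^{\beta/a}+o(1)$, and symmetrically
$k_{1-\beta}(v_j)\leq s^{\beta/(1-a)}+o(1)$. Since $1/a+1/(1-a)\geq4$, the
function $\sqrt{k_\beta k_{1-\beta}}$ is at most $s^{2\beta}+o(1)$ at every
$v_j$. Hence $C_2\geq2\beta\log(1/s)-o(1)$. Let $L\to\infty$, then $s\to0$,
and finally $N\to\infty$ and $\beta\to1$.
\qed

We turn to the two main cases. Below, an {\em optimal pair} is an order
$\alpha$ together with a split of $u$ such that
$\sum_zp(m_z)^\alpha q(m_z)^{1-\alpha}=e^{-C_1}$. By compactness and
Carath\'eodory's theorem, there is one with at most $d+2$ terms. Since
$C_1>0$, its order lies in $(0,1)$ and is a stationary point of this sum. We
write $\ell=\log(p/q)$.

\begin{theorem}[Local privacy]
\label{thm:privacy}
Let $P,Q$ have full support on $A=\{1,2,3\}$, and suppose the three ratios
$P(a)/Q(a)$ are distinct. Then there is a nonempty open interval of privacy
levels $\varepsilon$ on which $C_2>C_1$. For these levels, two rounds give a
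strictly larger exponent than any one-pass protocol.
\end{theorem}

\pf
Let $\kappa=e^\varepsilon-1$. The cone $K$ is generated by the six effects
$v_S=1+\kappa{\mathbb I}_S$, where $S$ is a nonempty proper subset of $A$.
Since $p^\alpha q^{1-\alpha}$ is concave, it suffices to consider splits
$u=\sum_St_Sv_S$, as in~\cite{KOV}. This equation forces
$t_{\{a\}}-t_{A\setminus\{a\}}$ to be the same for all $a$. Hence every such
split is a mixture of five basic ones. There are three {\em binary} splits,
using $v_S$ and $v_{A\setminus S}$, and two {\em ternary} splits, using the
three singletons or the three pairs. So $C_1$ is the largest of their five
Chernoff informations, each of which is continuous in $\varepsilon$.

Write $d_a=P(a)-Q(a)$. As $\varepsilon\to0$, a Taylor expansion gives the
Chernoff informations $\kappa^2d_a^2/8+o(\kappa^2)$ for the binary splits,
and $\kappa^2\sum_ad_a^2/24+o(\kappa^2)$ for the ternary ones. The $d_a$ sum
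to zero, so their squares are not all equal, and a binary split is optimal
for small $\varepsilon$. As $\varepsilon\to\infty$, the split into singletons
approaches the Chernoff information of $(P,Q)$. The binary splits stay
bounded away from it, since they merge letters with different likelihood
ratios. By connectedness, there is an $\varepsilon^*$ at which a ternary
split with order $\alpha$, and a binary split with order $\beta$, are both
optimal pairs.

These two splits use a common generator $v$. We have $\ell(v)\neq0$, as
otherwise the binary split would carry no information.

Next we show that $\alpha\neq\beta$. The sum of any two terms of the ternary
split is an interior point of $K$. If they had the same value of $\ell$, we
could merge them at no cost and then split the sum into terms with different
values of $\ell$, contradicting optimality. So $\ell$ takes three values on
the ternary split. Consider the difference between the sums
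$\sum_zq(m_z)e^{a\ell(m_z)}$ for the two splits. As a function of $a$ it is a
nonzero combination of at most four exponentials, so it has at most three
real zeros, counted with multiplicity. It vanishes at $0$ and $1$, and if
$\alpha=\beta$ it would also have a double zero at $\alpha$.

Now apply Proposition~\ref{prop:gain} to the ternary split, with $m=u-tv$ and
$t>0$ small. Let $Z=e^{-C_1}$, $s=tp(v)^\alpha q(v)^{1-\alpha}/Z$ and
$y=(\beta-\alpha)\ell(v)\neq0$. Then $\psi(\alpha)=\log[Z(1-s)]$, and by
stationarity $\psi'(\alpha)=-s\ell(v)/(1-s)$. Removing $tv$ from the binary
split shows that $k_\beta(m)\leq Z(1-se^y)$. Therefore,
$$\log k_\beta(m)-\psi(\alpha)-(\beta-\alpha)\psi'(\alpha)
\leq-s(e^y-1-y)+O(s^2)<0,$$
and $C_2>C_1$ at $\varepsilon^*$. Since $C_2$ is nondecreasing in
$\varepsilon$ and $C_1$ is continuous, the same holds on an interval to the
right of $\varepsilon^*$. The last statement follows
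from~(\ref{eq:hayashi}).
\qed

Finally we consider qubits. Let $\Pi_0,\Pi_1$ be the projections onto unit
vectors $\varphi_0,\varphi_1\in{\mathbb C}^2$ with
$\langle\varphi_0,\varphi_1\rangle=e^{-\phi/2}$, where $\phi>0$, and let,
\begin{equation}
\rho=\frac{\Pi_0+\lambda\Pi_1}{1+\lambda},\qquad
\sigma=\frac{\lambda\Pi_0+\Pi_1}{1+\lambda},\qquad\lambda=e^{-L}.
\label{eq:qubits}
\end{equation}
Any two noncommuting mixed qubit states of equal purity have this form, as is
seen by extending the line through their Bloch vectors to the sphere.
Subjecting two fixed, distinct, nonorthogonal pure states to vanishing
depolarising noise corresponds to $L\to\infty$ with $\phi$ converging in
$(0,\infty)$.

We describe an effect $m$ by the coordinates
$x=\langle\varphi_0,m\varphi_0\rangle$,
$y=\langle\varphi_1,m\varphi_1\rangle$ and
$w=\langle\varphi_0,m\varphi_1\rangle$. Then,
$$K=\{(x,y,w):x,y\geq0,\ |w|^2\leq xy\},\quad u=(1,1,e^{-\phi/2}),\quad
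p=\frac{x+\lambda y}{1+\lambda},\quad q=\frac{\lambda x+y}{1+\lambda}.$$
By~(\ref{eq:floor}), every $g\in\G_\infty$ of order $\alpha$ satisfies,
\begin{equation}
g(1,0,0)\leq\lambda^{1-\alpha},\qquad g(0,1,0)\leq\lambda^\alpha.
\label{eq:poles}
\end{equation}
By symmetry and convexity, $\Ccol=-\log\tr\sqrt\rho\sqrt\sigma$. Since
$\|\sqrt\rho-\Pi_0\|\leq\|\rho-\Pi_0\|^{1/2}\leq\sqrt\lambda$, and similarly
for $\sigma$, we have, whenever $L/2-\phi\to\infty$,
\begin{equation}
\Ccol=\phi+O(e^{\phi-L/2}).
\label{eq:col}
\end{equation}

\begin{theorem}[Qubits at a fixed angle]
\label{thm:qubit}
For $\phi$ in any compact subset of $(0,\infty)$ and all sufficiently large
$L$, the states~{\em (\ref{eq:qubits})} satisfy,
$$C_1<C_2\leq C_\infty<\Ccol.$$
\end{theorem}

\pf
Proposition~\ref{prop:explicit} with $h=|w|/(1+\lambda)$ and $\Delta=2L$
gives $C_\infty\leq\phi-\phi^2/(4L)+O(L^{-2})$. Together with~(\ref{eq:col}),
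this proves the last inequality.

For the first, suppose that $C_2=C_1$ along a sequence with $L\to\infty$.
Choose optimal pairs with at most five terms and, by symmetry, with
$\alpha\geq1/2$. Pass to a subsequence along which
$\phi\to\bar\phi\in(0,\infty)$, $\alpha\to\bar\alpha$ and
$m_z\to(x_z,y_z,w_z)$. Let $I=\{z:y_z>0\}$, so that $\sum_Iy_z=1$ and
$\sum_Iw_z=e^{-\bar\phi/2}$.

Splitting $u$ into $(e^{-\phi},1,e^{-\phi/2})$ and a multiple of $(1,0,0)$
shows that $\limsup Z_1(a)\leq e^{-a\bar\phi}$ for each fixed $a<1$. On the
other hand, by Jensen's inequality,
$$\liminf e^{-C_1}\geq\sum_Ix_z^{\bar\alpha}y_z^{1-\bar\alpha}
\geq\sum_Iy_z\Big|\frac{w_z}{y_z}\Big|^{2\bar\alpha}
\geq e^{-\bar\alpha\bar\phi}.$$
Hence $\bar\alpha=1$, $C_1\to\bar\phi$, and equality holds throughout. It
follows that $x_z=e^{-\bar\phi}y_z$ for $z\in I$, and that the probabilities
$\mu_z=e^{C_1}p(m_z)^\alpha q(m_z)^{1-\alpha}$ satisfy $\sum_I\mu_z\to1$.

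Apply Proposition~\ref{prop:gain} with $\xi_z=1$ for $z\in I$ and $\xi_z=1/2$
otherwise. Then $\psi(\alpha)\to-\bar\phi$, and
$m\to(\bar x,1,e^{-\bar\phi/2})$ with $\bar x=(1+e^{-\bar\phi})/2$.
Stationarity gives $\sum_z\mu_z\ell(m_z)=0$, so that,
$$\psi'(\alpha)=\frac{\frac12\sum_I\mu_z\ell(m_z)}{\sum_z\xi_z\mu_z}
\to-\frac{\bar\phi}{2}.$$
For fixed $\beta\in(0,1)$, the right-hand side of~(\ref{eq:criterion})
therefore tends to $-(1+\beta)\bar\phi/2$. For the left-hand side, split
$m=(x,y,w)$ into $(x,|w|^2/x,w)$ and a multiple of $(0,1,0)$.
By~(\ref{eq:poles}),
$$\limsup\log k_\beta(m)\leq\beta\log\bar x-(1-\beta)(\bar\phi+\log\bar x).$$
Since $\bar x>e^{-\bar\phi/2}$, this is less than $-(1+\beta)\bar\phi/2$ when
$\beta$ is small. So~(\ref{eq:criterion}) eventually holds and $C_2>C_1$,
which is a contradiction.
\qed

\begin{theorem}[The value of each round]
\label{thm:hierarchy}
Let $L\to\infty$ with $\phi/\log L\to\infty$ and $\phi/L\to0$. Then for each
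fixed $1\leq r\leq\infty$, the states~{\em (\ref{eq:qubits})} satisfy,
$$C_r=\phi-\Big(1+\frac1r+o(1)\Big)\frac{\phi^2}{2L},
\qquad\mbox{while}\qquad\Ccol=\phi+o\Big(\frac{\phi^2}{L}\Big).$$
In particular, for every finite $r$ there are qubit states with
$C_1<\cdots<C_r<C_\infty<\Ccol$.
\end{theorem}

\pf
The statement about $\Ccol$ follows from~(\ref{eq:col}). For the upper bound
on $C_r$, apply Proposition~\ref{prop:explicit} with,
$$h=\max\Big\{0,\;\frac{|w|}{1+\lambda}-\frac{e^{-\phi/2}}{L}(p+q)\Big\}.$$
Where $h>0$ we have $\sqrt{pq}>e^{-\phi/2}\max\{p,q\}/L$, so
$|\ell|<\phi+2\log L$. We may therefore take
$\Delta=L+\phi+2\log L=(1+o(1))L$. Also $-2\log h(u)=\phi+O(1/L)$. The bound
now follows from the expansion,
$$H_r(t)=t-\Big(1+\frac1r\Big)\frac{t^2}{2\Delta}+O(t^3/\Delta^2).$$

For the lower bound it suffices to treat finite $r$, because
$C_\infty\geq C_r$ for all $r$. Let $m(t)=(e^{t-\phi},1,e^{-\phi/2})$ for
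$0\leq t\leq\phi$, so that $m(\phi)=u$, and put,
$$t_j=\frac{j\phi}{r},\qquad\alpha_j=1-\frac{t_j+\log L}{L},\qquad
\beta=\frac\phi L,\qquad
\nu_j=\frac{\alpha_j-\alpha_{j+1}}{\alpha_j-\beta}=(1+o(1))\frac{\phi}{rL}.$$
Define $f_1=k_{\alpha_1}$ and $f_{j+1}=\env(f_j^{1-\nu_j}k_\beta^{\nu_j})$.
Then $f_j\in\F_j$ has order $\alpha_j$.

Splitting $m(t)$ into $(e^{t-\phi},e^{-t},e^{-\phi/2})$ and a multiple of
$(0,1,0)$ gives, for large $L$,
\begin{equation}
k_\beta(m(t))\leq(1+\lambda e^\phi)e^{\beta(t-\phi)-(1-\beta)t}+\lambda^\beta
\leq3e^{-t+\phi^2/L}.
\label{eq:kbeta}
\end{equation}
To bound $f_j(m(t_j))$, split $m(t_j)$ into $m(t_{j-1})$ and a multiple of
$(1,0,0)$. By~(\ref{eq:poles}), the second term contributes at most
$e^{t_j-\phi}\lambda^{1-\alpha_j}=e^{-\phi}/L$. Write
$X_j=\max\{0,\phi+\log f_j(m(t_j))\}$. Using $\log(e^s+a)\leq s+a$ for
$s,a\geq0$, together with~(\ref{eq:kbeta}), we obtain,
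\begin{align*}
X_1&\leq(1-\alpha_1)\phi+\lambda e^\phi+1/L,\\
X_{j+1}&\leq X_j+\nu_j\big(\phi-t_j+\phi^2/L+\log3\big)+1/L.
\end{align*}
Summing these inequalities,
$$\phi-C_r\leq X_r\leq\frac{\phi^2}{L}
\Big[\sum_{j=0}^{r-1}\frac1r\Big(1-\frac jr\Big)+o(1)\Big]
=\Big(1+\frac1r+o(1)\Big)\frac{\phi^2}{2L},$$
as required.
\qed

\appendix
\section*{Appendix}

\noindent{\sc Proof of Proposition~\ref{prop:oneshot}. }
Extend $U$ to tuples of effects so that it is homogeneous of degree one in
each variable. It is then subadditive in each variable, and the assumed upper
bound continues to hold. In any protocol, the value of $U$ at a node is
therefore at most the sum of its values at the children. So $U(u,\ldots,u)$
is at most the sum over the leaves in~(\ref{eq:risk}).
\qed

\noindent{\sc Proof of Lemma~\ref{lem:families}. }
Every $f\in\F_r$ is a trivial geometric mean and is convex, so
$f=\env f\in\F_{r+1}$. This gives~$(i)$.

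The inequalities in~(\ref{eq:floor}) hold for $p$ and $q$, and each is
preserved by geometric means. They are also preserved by envelopes, because
$\env g\leq g$ and each of the two lower bounds is linear. This
gives~$(ii)$.

The map $\env$ is monotone and commutes with multiplication by positive
constants, so it does not increase distances. The logarithms of the functions
in $\G_r^\theta$ form the convex hull of the logarithms of those in
$\F_r^\theta$. In a normed space the convex hull of a totally bounded set is
totally bounded, so~$(iii)$ follows by induction.
\qed

\noindent{\sc Proof of Lemma~\ref{lem:several}. }
For ${\bf z}=(z_1,\ldots,z_n)$ let
$S_k({\bf z})=\sum_i\log f_k(m_{i,z_i})$. For a probability vector $\nu$ let
$S_\nu=\sum_k\nu_kS_k$ and $\Psi(\nu)=\log\sum_{\bf z}e^{S_\nu({\bf z})}$.
Choose $\nu$ to minimise $\Psi$, and take expectations under the product
measure $e^{S_\nu-\Psi(\nu)}$.

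The derivative of $\Psi$ towards the $k$th vertex of the simplex is
${\mathbb E}(S_k-S_\nu)$, which is therefore nonnegative. Also, $S_k-S_\nu$
is a sum of $n$ independent terms bounded by $2b$ in absolute value, so its
standard deviation is at most $2b\sqrt n$. Hence
${\mathbb E}\min_k(S_k-S_\nu)\geq-2bN\sqrt n$, and by Jensen's inequality,
$$\sum_{\bf z}e^{\min_kS_k({\bf z})}
=e^{\Psi(\nu)}\,{\mathbb E}\,e^{\min_k(S_k-S_\nu)}
\geq e^{\Psi(\nu)-2bN\sqrt n}.$$
With $g=\prod_kf_k^{\nu_k}$ we have
$e^{\Psi(\nu)}=\prod_i\sum_zg(m_{i,z})\geq\prod_i(\env g)(m_i)$, so
$f=\env g$ has the required property.
\qed

\noindent{\sc The example in the Introduction. }
Refining a measurement so that it also reveals the bit can only decrease the
sum $\sum_zp(m_z)^\alpha q(m_z)^{1-\alpha}$. For any measurement of the qubit
alone, this sum is at least $e^{-\phi/2}$ when $\alpha=1/2$, by the
Cauchy-Schwarz inequality. By Jensen's inequality it is then at least
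$e^{-\alpha\phi}$ for $\alpha\geq1/2$. Thus, for $\alpha\geq1/2$,
$$Z_1(\alpha)\geq\frac{e^{-\alpha\phi}+e^{-(1-\alpha)\phi}}{1+e^{-\phi}}\,
e^{-\alpha\phi}\geq e^{-\phi},$$
and symmetrically for $\alpha\leq1/2$. Now depolarise the qubit slightly, so
that both states have full rank. The noise can be absorbed into the
measurement, so $C_1\leq\phi$, and by~(\ref{eq:hayashi}) this bounds all
one-pass protocols.

For two rounds, fix $\beta\in(1/2,1)$ and let $g=\sqrt{k_\beta k_{1-\beta}}$.
Let $m$ be the effect of observing one value of the bit, with probabilities
$s$ and $s'$ under the two hypotheses. Projecting the qubit onto one or the
other pure state gives, as the noise vanishes,
$$k_\beta(m)\leq s^\beta(s')^{1-\beta}e^{-\beta\phi}+o(1),\qquad
k_{1-\beta}(m)\leq s^{1-\beta}(s')^{\beta}e^{-\beta\phi}+o(1).$$
Summing $g$ over the two values of the bit,
$Z_2(1/2)\leq e^{-\beta\phi}/\cosh(\phi/2)+o(1)$. Since $\beta$ can be taken
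arbitrarily close to $1$, we get $C_2\geq\phi+\log\cosh(\phi/2)-o(1)$.
\qed

\end{document}
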